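# A Short Proof of the Optimal Multi-Cap Contract for Wireless Data Plans

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mobile network operator (MNO) can screen its users with a menu of data caps and subscription fees. For users with two-dimensional private information, Wang, Gao, and Huang described the optimal menu: the fees have a closed form, and the caps are running minima of the critical points of a dynamic program. We give a short, self-contained proof of this result for every non-increasing expected overage function and every non-decreasing capacity cost. First, the feasible fees for sorted caps form a box in suitable coordinates, and the optimal fees are a corner of it. Second, the cap formula follows from one induction that merges two adjacent user types. The proof uses no derivatives, convexity, or relaxation. It also justifies a step left open in the original argument, and it covers users with equal willingness-to-pay once they are ordered by a specified rule.

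**Index Terms.** Price discrimination, data caps, multi-dimensional contract, pooling.

## 1 Introduction

### 1.1 Background and Motivation

A typical wireless data plan charges a subscription fee for a monthly data cap and a unit price for usage above it. By selling several such plans, a mobile network operator (MNO) practices **price discrimination**. It cannot observe a user's preferences, so each user must find it best to choose the plan meant for him.

Wang, Gao, and Huang [1] studied this problem for users who differ both in their data valuation and in their access to other networks. Their main result is the optimal contract described by Theorems 1–4 of [1]. The $N$ user types are sorted by willingness-to-pay, the fees are determined by the caps, and the caps are

$$Q_N^*=\hat q_N,\qquad Q_i^*=\min\{\hat q_i,\,Q_{i+1}^*\}\quad(i<N).\tag{1}$$

Here the **critical point** $\hat q_n$ is the last cap in the optimum of the sub-problem formed by the first $n$ types. The derivation in [1] passes through six lemmas, one claim, and four propositions. This raises a first question.

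**Question 1.** *Is there a direct derivation of the optimal contract?*

The cap allocation problem is separable but not convex. The proof of (1) in [1] uses only separability and the ordering of the caps. These two properties do not imply (1), as Section 6.1 shows. This raises a second question.

**Question 2.** *Which property of the model makes formula (1) correct?*

### 1.2 Solutions and Contributions

Both answers rest on the fact that a cap matters only through two numbers, its expected overage and its capacity cost. We assume that the first is non-increasing and the second non-decreasing in the cap, as in [1]. Our contributions are the following.

- *Feasibility and Pricing from One Inequality:* The incentive constraints between two types bound the difference of their fees from both sides. Summing these bounds gives the feasibility conditions and the optimal fees.
- *Optimal Caps from One Induction:* Each type has an index that decides which cap increases are profitable. If the indices are sorted, all terms of the profit can be maximized at once. Otherwise two adjacent types can be merged without changing (1).
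- *Degenerate Cases:* Types may have probability zero or equal willingness-to-pay. In the latter case Theorem 1 of [1] needs a correction, which we supply. With a specified ordering of tied types, the contract is still optimal among all feasible contracts.

Section 2 discusses earlier work, and Section 3 sets up the model. Sections 4 and 5 treat feasibility and optimality, with the theorems numbered as in [1]. Section 6 gives two examples, and Section 7 concludes. The appendices contain the proofs, which invoke no outside result.

## 2 Literature Review

Reducing incentive constraints to those between neighboring types is standard in screening [2], [3]. So is a participation constraint that binds at an interior type [4]. Our proofs of Theorems 1–3 are compact versions of these classical arguments. The ordering by willingness-to-pay and the smallest-payoff type come from [1].

For concave objectives, formula (1) is known. Rote [5] obtains it in a dynamic program for isotonic regression, and Tokarski [6, Section 4] proves a counterpart for a continuum of types. Both use the fact that truncating an optimum at any level gives an optimum under that upper bound. This fact fails in the present model (Section 6.2).

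The usual tool for monotonicity constraints is ironing, due to Myerson [7]. Toikka [8] extended it to concave objectives and to a separable class that is the continuous analogue of ours. Augias [9] recently weakened concavity to a condition that still implies quasi-concavity at almost every type. Liu *et al.* [10] handle a non-convex cost by passing to its convex envelope.

Merging adjacent types is the pool-adjacent-violators idea of Ayer *et al.* [11]; see [12] for general convex losses. Its validity for certain non-convex losses is also known [13], [14]. In particular, Cui *et al.* [15, Section 4.2] describe an earlier variant for terms of essentially our form with positive weights. Case I of our induction is a single-crossing comparison in the manner of Milgrom and Shannon [16]. We claim none of these ideas.

What we add is the observation that a merge deletes one critical point, and that this point is redundant in (1). We know of no earlier complete proof of (1) for the model of [1]. One could assemble such a proof by convexifying the cost, applying the argument of [5], and showing that the relaxed optimum consists of actual caps. One could also iron every sub-problem and compare the results through the min–max formula of isotonic regression [14]. Both routes build an auxiliary problem and then translate back, and the induction below avoids both steps.

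**Table 1: Approaches to Monotone Allocation.**

| Literature | Main tool | Optimum described by |
|---|---|---|
| [5], [6, Section 4] | Concavity and truncation | Optima of sub-problems |
| [7]–[10] | Convex envelopes | An ironed objective or cost |
| [11]–[15] | Pooling | Pooled blocks |
| [1] | Dynamic programming (one step unjustified) | Critical points |
| This paper | One merging step | Critical points |

## 3 System Model

We restate the model of [1].

### 3.1 Data Mechanisms

A user's monthly demand takes values in $\{0,\dots,D\}$ and has mean $\bar d$. A plan consists of a cap $Q$ and a subscription fee $\Pi\in\mathbb R$. Overage costs $\pi\ge0$ per unit.

The data mechanism, with or without rollover, enters only through the expected demand $A(Q)$ in excess of the effective cap. As in [1], $A$ is non-increasing, $0\le A\le\bar d$, and $A(Q)=0$ for $Q\ge D$.

### 3.2 User Model

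The user types form a finite grid $\mathcal B\times\Theta$ with $N$ points. Type $i$ has network substitutability $\beta_i\in[0,1]$, data valuation $\theta_i\ge0$, and probability $p_i\ge0$. He forgoes the fraction $\beta_i$ of his excess demand and pays for the rest. His payoff from $(Q,\Pi)$ is therefore $L_i(Q)-\Pi$, where

$$L_i(Q)=\theta_i[\bar d-\beta_iA(Q)]-\pi(1-\beta_i)A(Q)=\theta_i\bar d-w_iA(Q)\tag{2}$$

and $w_i=\theta_i\beta_i+\pi(1-\beta_i)\ge0$. We call $w_i$ his *willingness-to-pay*. The quantity with this name in [1] is $w_i$ times a factor common to all types.

### 3.3 MNO's Contract Formulation

The MNO pays $c$ per unit consumed and a non-decreasing capacity cost $J(Q)$. Put $m_i=\pi(1-\beta_i)+c\beta_i$. Then its profit from selling $(Q,\Pi)$ to type $i$ is

$$W_i(Q,\Pi)=\Pi+m_iA(Q)-J(Q)-c\bar d.\tag{3}$$

Lowering a cap above $D$ to $D$ changes no payoff and loses no profit. We therefore take all caps in $\{0,\dots,D\}$.

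A contract assigns an item $\phi_i=(Q_i,\Pi_i)$ to each type. It is *feasible* if it satisfies individual rationality (IR) and incentive compatibility (IC):

$$L_i(Q_i)-\Pi_i\ge0,\qquad L_i(Q_i)-\Pi_i\ge L_i(Q_j)-\Pi_j\qquad\text{for all }i,j.$$

**Problem 1 (Optimal Contract Design).** *Maximize $\sum_i p_iW_i(\phi_i)$ over all feasible contracts.*

## 4 Contract Feasibility

### 4.1 User Ordering

Number the types so that $w_1\le\dots\le w_N$, and list types with equal $w_i$ in non-increasing order of $m_i$. Caps are *sorted* if $Q_1\le\dots\le Q_N$.

Among the types with the lowest valuation, let $\epsilon$ be one with the largest willingness-to-pay. Then

$$L_i(Q)\ge L_\epsilon(Q)\qquad\text{for all }i\text{ and }Q.\tag{4}$$

Indeed, replacing $\theta_i$ by the lowest valuation gives another point of the grid, and does not increase (2) because $\beta_iA\le\bar d$. At a fixed valuation, (2) is smallest when $w_i$ is largest.

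### 4.2 Necessary Conditions

By (2), the two IC constraints between types $i$ and $j$ say exactly that

$$w_i[A(Q_i)-A(Q_j)]\le\Pi_j-\Pi_i\le w_j[A(Q_i)-A(Q_j)].\tag{5}$$

**Theorem 1 (Necessary Conditions for Feasibility).**

*(a) Suppose that $A$ is strictly decreasing on $\{0,\dots,D\}$. In every feasible contract, $w_i<w_j$ implies $Q_i\le Q_j$ and $\Pi_i\le\Pi_j$.*

*(b) Whether or not $A$ is strictly decreasing, every feasible contract can be replaced by a feasible contract with sorted caps and at least the same profit.*

Appendix A contains the proof. For distinct $w_i$, part (a) is Theorem 1 of [1], whose proof also uses the strict decrease of $A$.

That theorem does not exclude ties, and with ties it is false. For example, take $\Theta=\{\pi\}$ and two values of $\beta$. The two types have the same function $L$, so the items $(0,L(0))$ and $(D,L(D))$ are feasible in either order. Part (b) is all that optimality requires, and it is the only step that uses our rule for ordering tied types.

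### 4.3 Sufficient Conditions

For sorted caps, write $\delta_k=A(Q_k)-A(Q_{k+1})\ge0$.

**Theorem 2 (Sufficient Conditions for Feasibility).** *A contract with sorted caps is feasible if and only if*

$$\Pi_\epsilon\le L_\epsilon(Q_\epsilon)\qquad\text{and}\qquad w_k\delta_k\le\Pi_{k+1}-\Pi_k\le w_{k+1}\delta_k\quad(1\le k<N).\tag{6}$$

This is also proved in Appendix A. The conditions are those of [1], where the increments $\eta^+$ of type $k$ and $\eta^-$ of type $k+1$ equal $-w_k\delta_k$ and $w_{k+1}\delta_k$. They say that $\Pi_\epsilon$ and the $N-1$ fee differences range independently over intervals.

## 5 Contract Optimality

We first optimize the fees for given caps, and then optimize the caps.

### 5.1 Optimal Pricing

**Theorem 3 (Optimal Pricing Policy).** *For any sorted caps, the fees*

$$\Pi_i^*=L_\epsilon(Q_\epsilon)+\sum_{\epsilon\le k<i}w_{k+1}\delta_k-\sum_{i\le k<\epsilon}w_k\delta_k\tag{7}$$

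*are feasible. All feasible fees for these caps satisfy $\Pi_i\le\Pi_i^*$ for every $i$. In particular, (7) maximizes the profit for these caps.*

Formula (7) is the pricing recursion of [1] written as a sum. See Appendix B for the proof.

### 5.2 Optimal Data Caps

Collecting the coefficient of each $A(Q_k)$ in (7) gives

$$\Pi_i^*=\theta_\epsilon\bar d-w_iA(Q_i)+\sum_{\epsilon\le k<i}(w_{k+1}-w_k)A(Q_k)-\sum_{i<k\le\epsilon}(w_k-w_{k-1})A(Q_k).$$

By (3), the profit under these fees is $(\theta_\epsilon-c)\bar d+\sum_iG_i(Q_i)$, where

$$G_i(Q)=-b_iA(Q)-p_iJ(Q)\tag{8}$$

and

$$b_i=p_i(w_i-m_i)+\mathbf 1_{\{1<i\le\epsilon\}}(w_i-w_{i-1})\sum_{t<i}p_t-\mathbf 1_{\{\epsilon\le i<N\}}(w_{i+1}-w_i)\sum_{t>i}p_t.$$

Up to additive constants, these are the functions $G_i$ of [1]. (If $\epsilon\in\{1,N\}$, two cases of the definition there overlap, and the case $i=\epsilon$ is the correct one.) We will use only the form (8), and never the values or signs of the $b_i$.

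**Problem 2 (Optimal Data Caps).** *Maximize $\sum_{i=1}^NG_i(Q_i)$ over sorted caps in $\{0,\dots,D\}$.*

### 5.3 Dynamic Quota Allocation

Following [1], define the value of the level-$(n,q)$ sub-problem and the critical point by

$$H(n,q)=\max_{0\le Q_1\le\dots\le Q_n\le q}\ \sum_{i=1}^nG_i(Q_i),\qquad \hat q_n=\min\{q:H(n,q)=H(n,D)\}.$$

Call a maximizer for $H(n,D)$ a *level-$n$ optimum*. Thus $\hat q_n$ is the smallest last cap of a level-$n$ optimum.

**Theorem 4 (Optimal Contract).** *Let $A$ be non-increasing and $J$ non-decreasing.*

*(a) The caps (1), that is, $Q_i^*=\min_{n\ge i}\hat q_n$, solve Problem 2.*

*(b) With the types ordered as in Section 4.1, these caps and the fees (7) solve Problem 1.*

*(c) If all $p_i>0$ and $A$ is strictly decreasing on $\{0,\dots,D\}$, then (a) and (b) remain true when each $\hat q_n$ is the last cap of an arbitrary level-$n$ optimum.*

Appendix C gives the proof. The idea, which answers Question 2, is that every cap increase has a capacity cost per unit of overage removed. By (8), the increase raises $G_i$ exactly when this unit cost is below the index $b_i/p_i$. If a type has a larger index than its successor, nothing is gained by giving it a smaller cap, so the two can be merged.

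Fixing the last cap in the definition of $H$ gives

$$H(n,q)=\max_{x\le q}\{H(n-1,x)+G_n(x)\},\qquad H(0,\cdot)=0.$$

The Dynamic Quota Allocation algorithm of [1] fills in the table $H$ by this recursion, and the caps are then read off by (1). Theorem 4 therefore proves that the algorithm is globally optimal.

## 6 Numerical Results

Both examples can be checked by hand, and neither is used in the proofs. We list each function by its values at $0,\dots,D$.

### 6.1 Separability Is Not Enough

Let $N=D=2$, $G_1=(1,0,2)$, and $G_2=(0,5,0)$. Then $H(1,\cdot)=(1,1,2)$ and $H(2,\cdot)=(1,6,6)$, so $\hat q_1=2$ and $\hat q_2=1$. Formula (1) returns the caps $(1,1)$, of value 5, whereas the caps $(0,1)$ have value 6.

The recursion and the monotonicity of $H$ both hold here, and they are all that the proof of Theorem 4 in [1] uses. That proof therefore has a gap. The example is not of the form (8), so it does not contradict the theorem.

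### 6.2 An Optimal Contract without Quasi-Concavity

Let demand be uniform on $\{0,1,2,3\}$ with no rollover, so that $A=(\frac32,\frac34,\frac14,0)$. Take $c=0$ and $J=(0,20,21,26)$. There are three equally likely types with $\beta=1$ and valuations $28$, $30$, and $48$. Then $\epsilon=1$ and $(b_1,b_2,b_3)=(8,4,16)$.

**Table 2: The Example, with Each $G_n$ Shifted to Vanish at Zero.**

| $n$ | $b_n/p_n$ | $3G_n$ | $3H(n,\cdot)$ | $\hat q_n$ | $Q_n^*$ | $\Pi_n^*$ |
|---|---|---|---|---|---|---|
| 1 | 24 | $(0,-2,9,10)$ | $(0,0,9,10)$ | 3 | 2 | 35 |
| 2 | 12 | $(0,-11,-6,-8)$ | $(0,0,3,3)$ | 2 | 2 | 35 |
| 3 | 48 | $(0,16,39,46)$ | $(0,16,42,49)$ | 3 | 3 | 47 |

Types 1 and 2 are merged, and the optimal profit is $49/3$. The function $G_1$ is not quasi-concave, and $H(1,1)$ is attained at $0$ but not at $\min\{\hat q_1,1\}=1$. So the truncation argument for concave objectives does not apply directly, although (1) holds.

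## 7 Conclusion and Future Works

We derived the optimal contract of [1] from inequality (5) and one merging step. The merges depend only on the numbers $b_i$ and $p_i$. Hence the same groups of types can be pooled under every data mechanism and every non-decreasing capacity cost.

The argument needs all users to share one function $A$. If their demand distributions differ, as proposed in [1], a single index need not govern the profitable cap increases. We leave that case open.

## Appendix A

**Proof of Theorem 1.** (a) If $w_i<w_j$, then (5) forces $A(Q_i)\ge A(Q_j)$. Hence $Q_i\le Q_j$, and the left inequality of (5) gives $\Pi_i\le\Pi_j$.

(b) For each type, score the items of the contract by the pair (his payoff, the MNO's profit from him), compared lexicographically. Reassign to him an item of highest score, choosing the smallest cap among such items. His old item already maximized his payoff, so the new contract is feasible and the profit does not fall.

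Suppose that the new contract has $i<j$ and $Q_i>Q_j$. By (2) and (3), passing from $\phi_j$ to $\phi_i$ changes the score of any type $k$ by

$$[A(Q_j)-A(Q_i)]\,(w_k,-m_k)+v,$$

where the vector $v$ does not depend on $k$. By the ordering of the types, this change is lexicographically non-decreasing in $k$. It is positive for $k=i$, since type $i$ was given the larger cap. It is then positive for $k=j$, contrary to the choice of $\phi_j$. ∎

**Proof of Theorem 2.** The conditions (6) are IR for type $\epsilon$ and (5) for neighbors, so they are necessary.

Conversely, assume (6). Passing from item $k$ to item $k+1$ changes the payoff of type $i$ by $w_i\delta_k-(\Pi_{k+1}-\Pi_k)$. This is non-negative for $k<i$ and non-positive for $k\ge i$. His payoff thus peaks at item $i$, which is IC. By IC and (4), his payoff is at least $L_\epsilon(Q_\epsilon)-\Pi_\epsilon\ge0$, which is IR. ∎

## Appendix B

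**Proof of Theorem 3.** Any fees satisfy

$$\Pi_i=\Pi_\epsilon+\sum_{\epsilon\le k<i}(\Pi_{k+1}-\Pi_k)-\sum_{i\le k<\epsilon}(\Pi_{k+1}-\Pi_k).$$

For feasible fees, bounding each term by (6) gives $\Pi_i\le\Pi_i^*$. The fees (7) place $\Pi_\epsilon$ and every difference at an endpoint of its interval in (6). These intervals are non-empty because $w_k\le w_{k+1}$ and $\delta_k\ge0$, so the fees (7) are feasible. ∎

## Appendix C

**Proof of Theorem 4.** (a) Define the index of type $i$, and the unit cost of raising a cap from $s$ to $t>s$, by

$$r_i=\frac{b_i}{p_i},\qquad\lambda(s,t)=\frac{J(t)-J(s)}{A(s)-A(t)}.$$

If $p_i=0$, put $r_i=+\infty$ when $b_i>0$ and $r_i=-\infty$ otherwise. If $A(s)=A(t)$, put $\lambda(s,t)=+\infty$. Since $G_i(t)-G_i(s)=b_i[A(s)-A(t)]-p_i[J(t)-J(s)]$, with both brackets non-negative,

$$G_i(t)>G_i(s)\iff r_i>\lambda(s,t).\tag{9}$$

We use induction on $N$, allowing arbitrary real $b_i$ and arbitrary $p_i\ge0$.

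**Case I: $r_1\le\dots\le r_N$.** This includes $N=1$. For each $n$, let $x_n$ be any maximizer of $G_n$. If $n>i$ and $x_n<x_i$, then $x_n$ also maximizes $G_i$. Otherwise (9) would give $r_n\ge r_i>\lambda(x_n,x_i)$, and hence $G_n(x_i)>G_n(x_n)$.

So the sorted caps $Q_i=\min_{n\ge i}x_n$ maximize all the terms $G_i$ at once. Every level-$n$ optimum must therefore maximize each of its terms, and in particular $\hat q_n$ maximizes $G_n$. Taking $x_n=\hat q_n$ proves (a).

**Case II: $r_k>r_{k+1}$ for some $k$.** Consider sorted caps with $s=Q_k<Q_{k+1}=t$. By (9), one of the following moves applies, and both keep the caps sorted.

- If $r_k>\lambda(s,t)$, raising $Q_k$ to $t$ strictly increases the objective.
- Otherwise $r_{k+1}<\lambda(s,t)$, and lowering $Q_{k+1}$ to $s$ does not decrease the objective.

Thus imposing $Q_k=Q_{k+1}$ changes no value $H(n,q)$ with $n>k$. Merge the two types into one with objective $G_k+G_{k+1}$, which again has the form (8). The merged problem has the same optimal value, and its table is $H$ with row $k$ deleted. Its critical points are therefore the $\hat q_n$ with $n\ne k$.

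Moreover, $\hat q_k\ge\hat q_{k+1}$. If not, take a level-$(k+1)$ optimum ending at $\hat q_{k+1}$, and replace its first $k$ caps by a level-$k$ optimum ending at $\hat q_k$. The result is a level-$(k+1)$ optimum with $Q_k<Q_{k+1}=\hat q_{k+1}$. The first move would contradict its optimality, and the second would contradict the minimality of $\hat q_{k+1}$.

Consequently, deleting $\hat q_k$ changes none of the minima $\min_{n\ge i}\hat q_n$. So $Q_k^*=Q_{k+1}^*$, and $Q^*$ is the allocation that (1) gives for the merged problem. It is optimal by the induction hypothesis.

(b) By Theorem 1(b), Theorem 3, and Section 5.2, no feasible contract earns more than $(\theta_\epsilon-c)\bar d+H(N,D)$. By (a) and Theorem 3, the caps $Q^*$ with the fees (7) are feasible and earn this amount.

(c) Case I did not use the minimality of the critical points. In Case II, the extra hypotheses make the second move a strict improvement too, because

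$$G_{k+1}(s)-G_{k+1}(t)=p_{k+1}[A(s)-A(t)]\,[\lambda(s,t)-r_{k+1}]>0.$$

Every level-$n$ optimum with $n>k$ then has $Q_k=Q_{k+1}$. This gives $\hat q_k\ge\hat q_{k+1}$ as before, without minimality. It also shows that the chosen $\hat q_n$ with $n\ne k$ are last caps of optima of the merged problem, whose weights are again positive. The same induction therefore applies. ∎
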